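# The Share of the Constant Order Optimality Gap Closed by Projected Inventory Level Policies for Lost Sales Systems with Large Leadtime and Penalty Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lost sales inventory system with a long leadtime, the optimal policy saves little over the best constant order. We ask what share of this saving the best projected inventory level (PIL) policy obtains. Demand is i.i.d. with finite variance and a density of bounded variation that is continuous and positive on the interior of its support, an interval. We prove that the share converges as the leadtime grows, and we give a formula for its limit. If the penalty cost $p$ then grows, the share tends to $(12\sqrt2-16)e^{-2G/\pi}=0.5417\ldots$ for every such distribution, where $G$ is Catalan's constant. In the same iterated limit, with holding cost $h$, the share exceeds $0.914$ if one orders only the fraction $9h/(9h+4p)$ of the projected shortfall from a suitable target. For finite $p$ the share can be negative, so the best PIL policy can be worse than a constant order.

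**Keywords:** Lost sales, projected inventory level, constant order policy, spectral factorization

## 1. Introduction

When unmet demand is lost and orders take $L$ periods to arrive, the optimal order depends on the whole pipeline. Exact optimization is then practical only for short leadtimes, and simple policies are commonly justified by limit theorems.

Huh et al. (2009) prove that base-stock policies become optimal as the penalty cost grows. Goldberg et al. (2016) prove that a constant order becomes optimal as the leadtime grows, and Xin and Goldberg (2016) show that its optimality gap is exponentially small in $L$. Xin (2021) analyzes capped base-stock policies, which include both rules.

Van Jaarsveld and Arts (2024) propose the PIL policy, which keeps the expected stock upon delivery at a fixed level. For exponential demand they identify it as one step of policy improvement from the constant order. Moradi, Arts and Drent (2025) treat general demand by expressing the relative value function of the constant order through ladder heights. They bound the excess of the PIL cost over the constant order cost by a constant, and deduce that the PIL policy is asymptotically optimal when first $L\to\infty$ and then $p\to\infty$. (The revised version of their paper assumes a third moment.) A preprint of Yuan, Guan and Jiang reports an exponential large-leadtime guarantee for PIL policies. We know it only from the account in Tong and Xu (2026).

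A policy that ignores the state already has a vanishing, exponentially small gap. Such guarantees therefore do not tell us how well the PIL policy uses the state. The argument of Moradi et al. suggests a finer question. It produces a saving proportional to the mean square difference between the PIL order and the constant order, and then drops this term. How does the saving of the PIL policy compare with the largest possible saving? We have not seen this question in the literature. For demand with finite variance and a regular density (Assumption 1), we show the following.

1. The ratio of the two savings converges as $L\to\infty$, to a limit given by an explicit formula.
2. As $p\to\infty$, this limit tends to $0.5417\ldots$, whatever the demand distribution.
3. Damping the PIL order raises the iterated limit above $0.914$.
4. For some distributions and finite $p$, the ratio is negative. The dominance known for exponential demand thus fails in general, even with the best target.

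We reduce the control problem to a quadratic one around the constant order and solve it by spectral factorization, a classical technique (Whittle 1963). The use of convexity in a stationary version of the system follows Xin and Goldberg (2016). Damped ordering is itself an old idea. It has been used to reduce order variability (Dejonckheere et al. 2003) and to handle crossing orders (Wang 2026). Here it lowers holding and penalty costs under a fixed leadtime.

Section 2 gives the model and the main result. Section 3 proves it, and Section 4 discusses its scope. The lemmas are proved in the Appendix.

## 2. Model and main result

### 2.1. Model

Demands $D_t$ are i.i.d. and nonnegative, with distribution function $F$, mean $\mu$ and variance $\sigma^2$.

**Assumption 1.** The variance is finite. Demand has a density $f$ of bounded variation that is continuous and positive on an open interval and zero outside it.

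Exponential, Erlang, lognormal, uniform and truncated normal demands all qualify.

The order $q_t\ge0$ is placed at the start of period $t-L$ and arrives at the start of period $t$. The inventory level just before its arrival satisfies
$$J_{t+1}=(J_t+q_t-D_t)^+ .\tag{1}$$
The state is $\mathbf x_t=(J_t,q_t,\dots,q_{t+L-1})$, with $\mathbf x_0=0$. Period $t$ costs $hJ_{t+1}+p(D_t-J_t-q_t)^+$, where $h,p>0$. Policies may use the history and may randomize. Let $\mathcal C(\pi)$ be the limit superior of the expected average cost of policy $\pi$, and let $\mathcal C^*=\inf_\pi\mathcal C(\pi)$.

We write $C_r$ for the best constant order policy. Its order size $r<\mu$ does not depend on $L$. For a target $\xi\ge0$ and a damping parameter $\kappa\ge0$, the policy $P_{\xi,\kappa}$ orders
$$q_{t+L}=\frac{(\xi-\mathbb E[J_{t+L}\mid\mathbf x_t])^+}{1+\kappa}.$$
The PIL policies are those with $\kappa=0$.

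### 2.2. Main result

Define the share
$$\eta(p,\kappa):=\lim_{L\to\infty}\frac{\mathcal C(C_r)-\inf_{\xi\ge0}\mathcal C(P_{\xi,\kappa})}{\mathcal C(C_r)-\mathcal C^*}.\tag{2}$$
The target is optimized separately for each leadtime. Let $G=\sum_{n\ge0}(-1)^n(2n+1)^{-2}$.

**Theorem 1.** *Under Assumption 1:*

1. *For all $p>0$ and $\kappa\ge0$, the denominator in (2) is positive for large $L$, and the limit exists.*
2. *The best PIL policy satisfies*
$$\lim_{p\to\infty}\eta(p,0)=\eta_\infty:=(12\sqrt2-16)\,e^{-2G/\pi}=0.5417\ldots$$
3. *The damped policy satisfies*
$$\lim_{p\to\infty}\eta\Big(p,\frac{4p}{9h}\Big)\ge\frac{27}{16}\,\eta_\infty>0.914 .$$
4. *The share $\eta(p,0)$ is unbounded below as $p$ and the demand distribution vary subject to Assumption 1.*

No search over targets is needed. The proof shows that the same shares are attained by $\xi=\mathbb E[J_\infty]+(1+\kappa)r$, where $J_\infty$ is the stationary inventory level under $C_r$.

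## 3. Proof of Theorem 1

We rescale costs so that $h=1$. Until Section 3.5, $p$ and $\kappa$ are fixed and $L\to\infty$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $L$.

### 3.1. Steady states and the relative value function

Let $S_n=\sum_{i=1}^n(r-D_i)$ and $\tau=\min\{n\ge1:S_n\le0\}$. The standard random walk identities used below are in Feller (1971, Chapters XII and XVIII) and Asmussen (2003). By Spitzer's formula, $\mathcal C(C_r)=\sum_n\mathbb E[S_n^+]/n+p(\mu-r)$. Hence $r$ is the unique solution of $\sum_{n\ge1}\mathbb P(S_n>0)=p$. In particular, $f(r)>0$.

Extend the demands to $t\in\mathbb Z$. For a uniformly small sequence $u=(u_t)$, put
$$J_t(u)=\max_{m\le t}\sum_{i=m}^{t-1}(r+u_i-D_i),$$
$$A_t(u)=\min\{k\ge0:J_{t-k}(u)=0\},\qquad N_t(u)=\min\{k\ge0:J_{t+k+1}(u)=0\}.$$
These are the inventory level under orders $r+u_t$, the time since the last stockout, and the time until the next one. All three increase with $u$. We omit the argument when $u=0$, so $J_t$ now denotes the stationary inventory level under $C_r$.

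Let $R(z)=\sum_{k\ge0}z^k\,\mathbb P(\tau>k)$. Since $\mathbb P(A_0=k)=\mathbb P(\tau>k)/\mathbb E\tau$, the Sparre Andersen identity gives
$$\mathbb E z^{A_0}=\frac{R(z)}{R(1)}=\exp\sum_{n\ge1}\frac{z^n-1}{n}\,\mathbb P(S_n>0).\tag{3}$$
Also, $A_k(u)\ge k$ if and only if $N_0(u)\ge k$. Thus $\mathbb EN_0=\mathbb EA_0=p$.

A *steady state* is a stationary sequence $(D_t,q_t,\hat J_t)_{t\in\mathbb Z}$ that obeys (1), has $\mathbb E\hat J_0<\infty$, and in which $(D_i)_{i\ge t}$ is independent of
$$\mathcal F_t=\sigma(D_{i-1},\hat J_i,q_{i+L}:i\le t).$$
Its cost rate is $\mathcal C(q)=\mathbb E\hat J_0+p(\mu-\mathbb Eq_0)$. For functions of the demands alone, conditioning on $\mathcal F_t$ is the same as conditioning on $(D_i)_{i<t}$.

**Lemma 1.** *(a) Some steady state has $\mathcal C(q)\le\mathcal C^*$ and $q_t\le F^{-1}(p/(p+1))$.*

*(b) For every $\xi$ and $\kappa$, some steady state has $\mathcal C(q)=\mathcal C(P_{\xi,\kappa})$, bounded inventory, $q_t\le\xi$, and*
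$$\mathbb E[\hat J_0\mid\mathcal F_{-L}]+(1+\kappa)q_0=\xi.\tag{4}$$

For $x\ge-r$, define
$$w(x)=\sum_{n\ge1}\mathbb P\Big(x+\min_{1\le k\le n}S_k>0\Big),\qquad v(x)=\int_0^x(w(y)-p)\,dy .$$
Then $v'(J_0)=\mathbb E[N_0\mid\mathcal F_0]-p$. On $[0,\infty)$, $v$ is the relative value function of Moradi et al. (2025). The next lemma is a stationary form of their policy improvement identity.

**Lemma 2.** *The function $v'$ is Lipschitz, and $v''$ is continuous off a countable set. Every steady state with bounded orders and $\mathbb E\hat J_0^2<\infty$ satisfies*
$$\mathcal C(q)-\mathcal C(C_r)=\mathbb E\big[v(\hat J_0+q_0-r)-v(\hat J_0)\big].\tag{5}$$

### 3.2. Forecasts over a long leadtime

The function $\Lambda(s)=\log\mathbb Ee^{s(r-D)}$ is strictly convex on $[0,\infty)$. It has a minimizer $\theta_0>0$ and a root $\theta_1>\theta_0$. Put
$$\theta=\min(\theta_0,\theta_1/2),\qquad\rho=e^{\Lambda(\theta)}<1,\qquad\beta=\frac{\theta\rho}{(1-\rho)\,\mathbb E\rho^{-A_0}}.\tag{6}$$
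Let $m_L(x)=\mathbb E[J_L\mid J_0=x]-\mathbb EJ_0$. Our small parameter is the standard deviation of the projected inventory level under $C_r$:
$$\varepsilon=\varepsilon_L:=\|m_L(J_0)\|.$$
We write $W\approx W'$ if $\|W-W'\|=o(\varepsilon)$.

**Lemma 3.** *We have $\beta>0$ and $\varepsilon=\rho^{L+o(L)}$. For each fixed $k\ge0$,*
$$m_{L+k}(J_0)\approx\rho^k m_L(J_0),\qquad\mathbb E[v'(J_L)\mid J_0]\approx\beta\,m_L(J_0).$$

Thus the projected inventory level determines the projected marginal cost to first order, even when $v$ is not quadratic.

### 3.3. Small perturbations of the constant order

We first control rare states with very high inventory. Fix a small $\bar u>0$, and use bars for quantities evaluated at the constant sequence $\bar u$. Let
$$\bar\rho=e^{\Lambda(\theta/2)+\theta\bar u/2}<1,\qquad Z_t=(1+\bar A_t)^2e^{\theta\bar J_t/2}\bar\rho^{\,L}.$$

**Lemma 4.** *If $\bar u$ and $\alpha>0$ are small enough, the following hold for large $L$.*

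*(a) $\varepsilon\le e^{-\alpha L}$ and $\|Z_0\mathbf 1\{Z_0>e^{-\alpha L}\}\|\le e^{-\alpha L}\varepsilon$. Hence $\|WZ_t\|\le e^{-\alpha L}(\|W\|+\varepsilon\|W\|_\infty)$ for every bounded $W$.*

*(b) $|m_L(J_0)|\lesssim Z_0$ and $\mathbb P(\bar J_0=0\mid\mathcal F_{-L})\ge\mathbb P(\bar J_0=0)-Z_{-L}$.*

*(c) If $\delta_t$ is stationary, $\mathcal F_{t-L}$-measurable and bounded uniformly in $L$, then*
$$\Big\|\mathbb E\Big[\sum_{k=1}^{\bar A_0}|\delta_{-k}|\,\Big|\,\mathcal F_{-L}\Big]\Big\|\le O(\|\delta_0\|)+o(\varepsilon).$$

Put $X_t=m_L(J_{t-L})\mathbf 1\{Z_{t-L}\le e^{-\alpha L}\}$. By Lemmas 3 and 4, $X_t\approx m_L(J_{t-L})$ and $\mathbb E[X_k\mid\mathcal F_{-L}]\approx\rho^kX_0$ for $k\ge0$. Consequently $\mathbb EX_0=o(\varepsilon)$ and
$$\frac{\mathbb E[X_0X_k]}{\varepsilon^2}\to\rho^{|k|}=\int_{-\pi}^{\pi}e^{ik\omega}\,\nu(d\omega),\qquad\nu(d\omega):=\frac{1-\rho^2}{|1-\rho e^{i\omega}|^2}\frac{d\omega}{2\pi}.\tag{7}$$

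Fix $b\in\mathbb R$ and a series $\psi(z)=\sum_{k\ge0}\psi_kz^k$ with real, absolutely summable coefficients. The *linear rule* $(b,\psi)$ orders $r+u_t$, where
$$u_t=b\varepsilon-\sum_{k\ge0}\psi_kX_{t-k}.$$
It has $\|u_0\|=O(\varepsilon)$ and $\|u_0\|_\infty=O(e^{-\alpha L})$, so it defines a steady state for large $L$. It can be implemented by simulating the demands before time 0. The actual inventory then agrees with $J_t(u)$ from the first zero of the latter after time $L$. Hence $\mathcal C^*\le\mathcal C(r+u)$.

Let $f_j$ be the $j$-fold convolution of $f$, and define
$$K_k=\mathbb P(A_0\ge k),\qquad K(z)=\sum_{k\ge0}K_kz^k,\qquad H_k=\sum_{j>|k|}\Big(1-\frac{|k|}j\Big)f_j(jr),$$
$$H(\omega)=\sum_{k\in\mathbb Z}H_ke^{ik\omega}=\sum_{j\ge1}\frac{f_j(jr)}j\,\frac{1-\cos j\omega}{1-\cos\omega}\ \ge f(r).\tag{8}$$
Exponential tilting gives $f_j(jr)\lesssim\rho^j$, so $H$ is smooth.

**Lemma 5.** *For every linear rule,*
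$$\mathbb E[J_0(u)\mid\mathcal F_{-L}]\approx\mathbb EJ_0+X_0+\sum_{k\ge1}K_ku_{-k},\tag{9}$$
$$\mathbb E[N_0(u)\mid\mathcal F_{-L}]-p\approx\beta X_0+\sum_{k\in\mathbb Z}H_k\,\mathbb E[u_k\mid\mathcal F_{-L}],\tag{10}$$
$$\mathcal C(C_r)-\mathcal C(r+u)=\varepsilon^2\big(\Gamma(\psi)-\tfrac12H(0)b^2+o(1)\big),\tag{11}$$
*where $\Gamma(\psi)=\beta\psi(\rho)-\frac12\int H(\omega)|\psi(e^{i\omega})|^2\,\nu(d\omega)$.*

The next lemma compares linear rules with general policies.

**Lemma 6.** *Let $u$ be a linear rule, let $q$ be a steady state with orders bounded uniformly in $L$, and put $\delta_t=q_t-r-u_t$. For some $c>0$ independent of $L$,*
$$\mathcal C(q)\ge\mathcal C(r+u)+\mathbb E[\delta_0(N_0(u)-p)]+c\|\delta_0\|^2-o(\varepsilon^2).$$

### 3.4. Cost-rate differences for large leadtime

Since $\log H$ is smooth and even, we can factor $H(\omega)=|Q(e^{i\omega})|^2$, where $Q$ and $1/Q$ are power series with real, absolutely summable coefficients. The Poisson formula gives
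$$Q(\rho)^2=\exp\int\log H\,d\nu .$$
The sequence $K_k$ is decreasing and convex, with $K_0=1$. By Pólya's criterion, $\operatorname{Re}K\ge1/2$ on the closed unit disc. Wiener's lemma then shows that $1/(K+\kappa)$ has absolutely summable coefficients.

**Theorem 2.** *Under Assumption 1, for fixed $p>0$ and $\kappa\ge0$, as $L\to\infty$,*
$$\frac{\mathcal C(C_r)-\mathcal C^*}{\varepsilon^2}\to\frac{\beta^2}{2Q(\rho)^2},\qquad\frac{\mathcal C(C_r)-\inf_\xi\mathcal C(P_{\xi,\kappa})}{\varepsilon^2}\to\Gamma\Big(\frac1{K+\kappa}\Big).$$
*The second limit is also attained by the target $\xi_\kappa=\mathbb EJ_0+(1+\kappa)r$.*

**Proof.** *The optimal policy.* Take the linear rule with $b=0$ and $\psi=\beta/(Q(\rho)Q)$. Then $\Gamma(\psi)=\beta^2/(2Q(\rho)^2)$. With $Q_k$ the coefficients of $Q$,
$$\sum_kH_ku_k=-\frac{\beta}{Q(\rho)}\sum_{k\ge0}Q_kX_k .$$
The conditional expectation of this sum given $\mathcal F_{-L}$ is $\approx-\beta X_0$. So (10) gives $\mathbb E[N_0(u)\mid\mathcal F_{-L}]\approx p$. Apply Lemma 6 to the steady state of Lemma 1(a):
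$$\mathcal C^*\ge\mathcal C(r+u)-o(\varepsilon)\|\delta_0\|+c\|\delta_0\|^2-o(\varepsilon^2)\ge\mathcal C(r+u)-o(\varepsilon^2).$$
Since also $\mathcal C^*\le\mathcal C(r+u)$, the first limit follows from (11).

*Targets near $\xi_\kappa$.* Suppose that
$$\xi=\xi_\kappa+(K(1)+\kappa)b\varepsilon+o(\varepsilon).\tag{12}$$
Let $(q,\hat J)$ be the steady state of Lemma 1(b), and let $u$ be the linear rule $(b,1/(K+\kappa))$. We show that their costs differ by $o(\varepsilon^2)$. Put $\delta_t=q_t-r-u_t$ and $\Delta_t=\hat J_t-J_t(u)$. By (4) and (9),
$$\zeta:=\mathbb E[\Delta_0\mid\mathcal F_{-L}]+(1+\kappa)\delta_0\approx0 .$$
Equation (1) gives $|\Delta_1|\le|\Delta_0+\delta_0|$. Squaring and using stationarity, we get $\mathbb E[\delta_0\Delta_0]\ge-\frac12\|\delta_0\|^2$. Therefore $\frac12\|\delta_0\|^2\le\mathbb E[\delta_0\zeta]$. It follows that $\delta_0\approx0$ and $\mathbb E[\Delta_0\mid\mathcal F_{-L}]\approx0$.

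Summing increments since the last stockout gives
$$\Delta_0^-\le\sum_{k=1}^{\bar A_0}|\delta_{-k}|,\qquad|J_0(u)-J_0|\le\sum_{k=1}^{\bar A_0}|u_{-k}| .$$
As $|\Delta_0|=\Delta_0+2\Delta_0^-$, Lemma 4(c) yields
$$\mathbb E[|\Delta_0|\mid\mathcal F_{-L}]\approx0,\qquad\big\|\mathbb E[|J_0(u)-J_0|\mid\mathcal F_{-L}]\big\|=O(\varepsilon).\tag{13}$$
By (5), the difference $\mathcal C(q)-\mathcal C(r+u)$ equals
$$\mathbb E\int_0^{u_0+\delta_0}\big[v'(\hat J_0+y)-v'(J_0(u)+y)\big]dy+\mathbb E\int_{u_0}^{u_0+\delta_0}v'(J_0(u)+y)\,dy .$$
Recall that $v'$ is Lipschitz and that $u_0,\delta_0$ are $\mathcal F_{-L}$-measurable. By (13) and the Cauchy–Schwarz inequality, the first term is $o(\varepsilon^2)$ and the second is $\mathbb E[\delta_0v'(J_0)]+o(\varepsilon^2)$. By Lemma 3, $|\mathbb E[\delta_0v'(J_0)]|\lesssim\varepsilon\|\delta_0\|=o(\varepsilon^2)$. So the saving of $P_{\xi,\kappa}$ is given by (11), which is largest at $b=0$.

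*Arbitrary targets.* Choose $\xi$, depending on $L$, with cost within $o(\varepsilon^2)$ of the infimum. By the previous step, this cost is at most $\mathcal C(C_r)+O(\varepsilon^2)$. By (4), $\xi=\mathbb E\hat J_0+(1+\kappa)\mathbb Eq_0$. Since $\mathbb Eq_0\le\mu$, the target and the orders are bounded uniformly in $L$.

Lemma 6 with $u=0$, together with Lemma 3, now gives $\|q_0-r\|=O(\varepsilon)$ and $\mathcal C(q)=\mathcal C(C_r)+O(\varepsilon^2)$. Hence $\mathbb E\hat J_0=\mathbb EJ_0+O(\varepsilon)$ and $\xi=\xi_\kappa+O(\varepsilon)$. Every subsequence of leadtimes therefore has a further subsequence on which (12) holds for some $b$. This proves the second limit. ∎

### 3.5. Large penalty cost

Put $d=\mu-r$ and $\lambda=-\log\rho$. For $\operatorname{Re}s\ge0$ and real $y$, define
$$K_\infty(s)=(1+\sqrt{1+s})^{-2},\qquad a=a(y)=\operatorname{Re}\sqrt{1+iy}.$$
The identities $y^2=4a^2(a^2-1)$ and $|1+\sqrt{1+iy}|^2=2a(a+1)$ give
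$$H_\infty(y):=2\operatorname{Re}K_\infty(iy)=\frac{4(a-1)}{y^2}=\frac2{a\,|1+\sqrt{1+iy}|^2}.\tag{14}$$

**Lemma 7.** *As $p\to\infty$:*

*(a) $\lambda p\to1/4$ and $d\beta\to1$.*

*(b) $\lambda K(e^{-\lambda s})\to K_\infty(s)$ for $\operatorname{Re}s\ge0$, and $d\lambda H(\lambda y)\to H_\infty(y)$ for $y\ne0$.*

*(c) Uniformly in large $p$ and $|y|\le\pi/\lambda$,*
$$\lambda|K(e^{i\lambda y})|\gtrsim(1+|y|)^{-1},\qquad d\lambda H(\lambda y)\asymp(1+|y|)^{-3/2}.$$

**Proof of Theorem 1.** *Part 1.* Theorem 2 gives
$$\eta(p,\kappa)=\frac1{\beta^2}\exp\Big(\int\log H\,d\nu\Big)\left(\frac{2\beta}{K(\rho)+\kappa}-\int\frac{H(\omega)\,\nu(d\omega)}{|K(e^{i\omega})+\kappa|^2}\right).\tag{15}$$

*Part 2.* Let $p\to\infty$ with $\lambda\kappa\to\kappa_\infty\in[0,\infty)$, and substitute $\omega=\lambda y$. The density of $\nu$ in $y$ is $O((1+y^2)^{-1})$. It converges to the density of the standard Cauchy law $\nu_\infty$. Since $|K+\kappa|\ge|K|$, Lemma 7(c) bounds the rescaled integrands in (15) by a multiple of $(1+|y|)^{1/2}$. Dominated convergence gives
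$$\eta(p,\kappa)\to\Psi(\kappa_\infty)\exp\int\log H_\infty\,d\nu_\infty,$$
where
$$\Psi(x)=\frac2{K_\infty(1)+x}-\int\frac{2\operatorname{Re}K_\infty(iy)}{|K_\infty(iy)+x|^2}\,\nu_\infty(dy).$$

The law $\nu_\infty$ is the harmonic measure of the right half-plane at $s=1$. Therefore
$$\int a\,d\nu_\infty=\sqrt2,\qquad\int\log|1+\sqrt{1+iy}|\,\nu_\infty(dy)=\log(1+\sqrt2).$$
With $y=\tan\phi$, we have $a=\cos(\phi/2)/\sqrt{\cos\phi}$. The classical values $\int_0^{\pi/4}\log\cos=\frac G2-\frac\pi4\log2$ and $\int_0^{\pi/2}\log\cos=-\frac\pi2\log2$ give
$$\int\log a\,d\nu_\infty=\frac{2G}\pi-\frac12\log2 .$$
By (14),
$$\exp\int\log H_\infty\,d\nu_\infty=\frac{2\sqrt2\,e^{-2G/\pi}}{(1+\sqrt2)^2}=\frac{\eta_\infty}2 .$$
Finally, $\operatorname{Re}(1/K_\infty(iy))=2+2a$, so $\Psi(0)=2(1+\sqrt2)^2-4-4\sqrt2=2$.

*Part 3.* Here $\kappa_\infty=1/9$. The function $g=1/(K_\infty+\frac19)$ is bounded and analytic in the right half-plane. Hence $\int\operatorname{Re}g(iy)\,\nu_\infty(dy)=g(1)$. Since $|g|^2\operatorname{Re}K_\infty=\operatorname{Re}g-\frac19|g|^2$,
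$$\Psi(1/9)=\frac29\int|g(iy)|^2\,\nu_\infty(dy).$$
Apply Cauchy's formula to $g(s)/(1+s)$ at $s=3$, followed by the Cauchy–Schwarz inequality:
$$\Big(\frac{g(3)}4\Big)^2\le\frac1{4\pi^2}\int\frac{|g(iy)|^2}{1+y^2}\,dy\int\frac{dy}{9+y^2}=\frac1{12}\int|g(iy)|^2\,\nu_\infty(dy).$$
As $g(3)=9/2$, we obtain $\Psi(1/9)\ge27/8$.

*Part 4.* Mix, with equal weights, the exponential density of mean one and a symmetric triangular density of small width centred at $1/2$. Assumption 1 holds. Choose $p$ so that $r=1/2$.

As the width tends to zero, $\Lambda(s)\to\log\big(\frac12+\frac{e^{s/2}}{2(1+s)}\big)$ locally uniformly. So $\theta$ stays bounded and $\rho$ stays away from 1. Hence $\beta\le\theta\rho/(1-\rho)$ and $p\le\rho/(1-\rho)$ stay bounded. Moreover, $K(\rho)\ge1$, $|K|\le1+p$ on the unit circle, and $H\ge f(r)\to\infty$. Formula (15) gives $\eta(p,0)\to-\infty$. ∎

## 4. Concluding remarks

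Under Assumption 1, the projected inventory level carries the relevant information for long leadtimes, but the PIL policy reacts to it too strongly when $p$ is large. In the iterated limit it obtains about 54% of the possible saving. A damped response to the same projection obtains more than 91%.

The savings being compared are exponentially small in $L$, and our limits come without error bounds. They do not settle how much damping helps at short leadtimes. The choice $\kappa=4p/(9h)$ gives a simple bound, and we do not claim that it is the best one. Lattice demand would need a different argument, because the cost of a constant order then has kinks.

## Appendix

### A. Proof of Lemma 1

Take a trajectory of length $T$ and move the time origin to a uniformly chosen period. Suppose that the orders and the average expected inventory are bounded in $T$. The resulting laws are then tight. Every weak limit as $T\to\infty$ is a steady state, because (1) and the independence relations survive weak limits.

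(a) Every finite-horizon problem has an optimal policy that never orders more than the newsvendor quantile $F^{-1}(p/(p+1))$ (Morton 1969, Zipkin 2008). The average costs of these policies have limit superior at most $\mathcal C^*$. Apply the construction above and Fatou's lemma.

(b) We extend an observation of van Jaarsveld and Arts (2024) to $\kappa>0$. Under any policy,
$$\mathbb E[J_{t+L+1}\mid\mathbf x_{t+1}]\le\mathbb E[J_{t+L}\mid\mathbf x_t]+q_{t+L},$$
where $J$ here denotes the inventory under that policy. To see this, use the same $L$ demands in both projections. Start from $J_{t+1}\le J_t+q_t$ and iterate $(x+q-D)^+\le(x-D)^++q$.

By induction from the empty state, the projection under $P_{\xi,\kappa}$ never exceeds $\xi$. So the positive part in the order is never active, $q_t\le\xi$, and $J_t\le\xi+L\mu$. Take a weak limit along horizons that attain the limit superior defining the cost. The projection is continuous in the state, so (4) holds in the limit. ∎

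### B. Proof of Lemma 2

Let $U_+$ be the renewal measure of the ascending ladder heights of $-S$. The running minimum of $S$ stays at each ladder level for $\mathbb E\tau$ periods on average. Conditioning on all steps except the first gives
$$w(x)=\sum_{n\ge0}\mathbb EF\Big(x+r+\min_{0\le k\le n}S_k\Big)=\mathbb E\tau\int F(x+r-y)\,U_+(dy).$$
Hence $v''(x)=\mathbb E\tau\int f(x+r-y)\,U_+(dy)$. This is bounded, because $U_+$ has bounded mass on unit intervals and $\sum_k\sup_{[k,k+1]}f<\infty$. It is continuous off a countable set by dominated convergence.

For $x\ge-r$,
$$v(x)+\mathcal C(C_r)=\mathbb E\big[(x+r-D)^++p(D-x-r)^++v((x+r-D)^+)\big].$$
Indeed, both sides have derivative $w(x)-p$, and they have the same mean at $x=J_0$. Put $x=\hat J_0+q_0-r$ and take expectations to obtain (5). ∎

### C. Proof of Lemma 3

For $g$ on $[0,\infty)$, define
$$\mathcal Tg(x)=\mathbb E[g(x+S_1);\,x+S_1>0],\qquad\|g\|_*^2=\int_0^\infty g(x)^2e^{-\theta_1x}dx .$$
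If $\phi$ is Lipschitz, then $x\mapsto\mathbb E[\phi(J_n)\mid J_0=x]$ has derivative $\mathcal T^n\phi'$. Moreover,
$$\operatorname{Var}\phi(J_0)=\iint\phi'(x)\phi'(y)\,\mathbb P(J_0\le x\wedge y)\,\mathbb P(J_0>x\vee y)\,dx\,dy .$$
Lundberg's bounds read $e^{-\theta_1(x+r)}\le\mathbb P(J_0>x)\le e^{-\theta_1x}$. The upper bound and Young's inequality give $\operatorname{Var}\phi(J_0)\lesssim\|\phi'\|_*^2$. If $\phi'$ is nonnegative and nondecreasing, integrating over $x\le y\le x+1$ gives the reverse bound. In particular, $\varepsilon\asymp\|\mathcal T^L1\|_*$.

Let $\tilde{\mathbb P}$ tilt the law of each step by $e^{\theta S_1}/\rho$. The drift becomes $\Lambda'(\theta)\le0$. By duality,
$$V(y)=\sum_{k\ge0}\tilde{\mathbb P}(S_k<y,\ \tau>k),\qquad y>0,$$
is the ascending ladder renewal function of the tilted walk. It is $O(1+y)$, and it is harmonic for the walk $y-S_n$ killed on leaving $(0,\infty)$. Let $\ell$ be the probability law with density proportional to $e^{-\theta y}V(y)$. Harmonicity gives $\ell(\mathcal Tg)=\rho\,\ell(g)$.

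We claim that for bounded, almost everywhere continuous $g\ge0$,
$$\|\mathcal T^ng-\ell(g)\mathcal T^n1\|_*=o(\|\mathcal T^n1\|_*).\tag{16}$$
Write $\mathcal T^ng(x)=\rho^ne^{\theta x}\varphi_n(x)$, so that
$$\varphi_n(x)=\tilde{\mathbb E}\Big[g(x+S_n)e^{-\theta(x+S_n)};\ x+\min_{1\le k\le n}S_k>0\Big].$$

*Case $\theta_0<\theta_1/2$.* The tilted walk is centred and nonlattice, with finite variance. Afanasyev et al. (2012, Proposition 2.1 and Corollary 2.4) prove that for each $s>0$,
$$n^{3/2}\,\tilde{\mathbb E}\Big[e^{-s(x+S_n)};\ x+\min_{1\le k\le n}S_k\ge0\Big]\to V_-(x)\int_0^\infty e^{-sy}V(y)\,dy .$$
Here $V_-$ is positive and does not depend on $s$, and the left side is $O(1+x)$ uniformly in $n$. By the continuity theorem for Laplace transforms, $n^{3/2}\varphi_n(x)\to c\,\ell(g)V_-(x)$ with $c>0$ independent of $g$. Since $\|(1+x)e^{\theta x}\|_*<\infty$, dominated convergence proves (16).

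*Case $\theta_0\ge\theta_1/2$.* Now $\|\mathcal T^ng\|_*=\rho^n\|\varphi_n\|_{L^2(dx)}$. By time reversal,
$$\varphi_n(x)\,dx=\int_0^\infty g(y)e^{-\theta y}\,\tilde{\mathbb P}\Big(y-S_n\in dx,\ \max_{k\le n}S_k<y\Big)dy .$$
Let $b_n=1$ if the tilted drift is negative, and $b_n=n^{-1/2}$ if it is zero. We use two facts.

- The ratio $\tilde{\mathbb P}(\max_{k\le n}S_k<y)/b_n$ is $O(1+y)$ and converges to a positive multiple of $V(y)$.
- Given this event, $(n\Lambda'(\theta)-S_n)/\sqrt n$ converges in law, with a limiting density $\chi$ that does not depend on $y$.

For negative drift, these follow from the ladder formula for $\sup S_k$ and the central limit theorem. For zero drift, they are the survival estimate and the meander limit theorem (Bolthausen 1976; Afanasyev et al. 2005, Section 2). Thus the densities
$$\hat\varphi_n(z)=b_n^{-1}\sqrt n\,\varphi_n\big(z\sqrt n-n\Lambda'(\theta)\big)$$
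converge weakly to $c\,\ell(g)\chi$, with $c>0$ independent of $g$.

To strengthen this convergence, fix a small $\delta>0$ and put $m=\lfloor\delta n\rfloor$. Removing the killing in the last $m$ steps bounds $\varphi_n$ by the convolution of $\varphi_{n-m}$ with the density of $-S_m$. Rescale this upper bound in the same way. By the local central limit theorem and Scheffé's lemma, it is uniformly bounded and converges in $L^1$. Its mass exceeds that of $\hat\varphi_n$ by $O(\delta)+o(1)$. Hence $\hat\varphi_n$ is uniformly bounded and Cauchy in $L^1$. It therefore converges to $c\,\ell(g)\chi$ in $L^2$, which proves (16).

Taking $g=\mathcal T^k1$ in (16) gives $m_{L+k}(J_0)\approx\rho^km_L(J_0)$. Thus $\varepsilon_{L+1}/\varepsilon_L\to\rho$. Taking $g=w'$ and using $\mathbb Ev'(J_0)=0$ gives the second approximation, with coefficient $\ell(w')$.

It remains to compute this coefficient. We have
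$$e^{-\theta y}V(y)=\sum_{k\ge0}\rho^{-k}\,\mathbb E\big[e^{-\theta(y-S_k)};\,S_k<y,\ \tau>k\big].$$
The integral of this function is $R(1/\rho)/\theta$, so $R(1/\rho)<\infty$. Integration by parts gives
$$\ell(w')=\theta\,\ell(w)-\frac\theta{R(1/\rho)}\sum_{k\ge0}\rho^{-k}\,\mathbb E[w(S_k);\tau>k].$$
Since $w=\sum_{n\ge1}\mathcal T^n1$, we have $\ell(w)=\rho/(1-\rho)$. The last sum equals
$$\sum_{k\ge0}\rho^{-k}\sum_{n>k}\mathbb P(\tau>n)=\frac\rho{1-\rho}\big(R(1/\rho)-R(1)\big).$$
By (3), $\ell(w')=\beta>0$. ∎

### D. Proof of Lemma 4

(a) Strict convexity gives $4\Lambda(\theta/2)<2\Lambda(\theta)$. Choose $a\in(2,4)$ with $a\Lambda(\theta/2)<2\Lambda(\theta)$. Since $a\theta/2<\theta_1$, every small $\bar u$ satisfies
$$\bar\rho^{\,a}<\rho^2,\qquad\Lambda(a\theta/2)+a\theta\bar u/2<0 .$$
Then $\bar J_0$ has an exponential moment of order greater than $a\theta/2$, and $\bar A_0$ has an exponential tail. Hölder's inequality gives $\mathbb EZ_0^a\lesssim\bar\rho^{\,aL}$. Therefore
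$$\mathbb E[Z_0^2;\,Z_0>e^{-\alpha L}]\lesssim e^{(a-2)\alpha L}\bar\rho^{\,aL}.$$
As $\varepsilon=\rho^{L+o(L)}$, any sufficiently small $\alpha$ works.

(b) Chernoff's bound gives $0\le m_L'(x)\le e^{\theta x/2}\bar\rho^{\,L}$. Together with $\mathbb Em_L(J_0)=0$, this proves the first claim. Similarly,
$$\mathbb P(\bar A_0\ge L\mid\mathcal F_{-L})\le e^{\theta\bar J_{-L}/2}\bar\rho^{\,L}.$$
On $\{\bar A_0<L\}$, the level $\bar J_0$ equals that of a system emptied at time $-L$. The latter is independent of $\mathcal F_{-L}$ and is zero with probability at least $\mathbb P(\bar J_0=0)$. This proves the second claim.

(c) For $j<L$, Chernoff's bound gives $\mathbb P(\bar A_0=j\mid\mathcal F_{-L})\le\bar\rho^{\,j}$. On $\{\bar A_0\ge L\}$ we have $\bar A_0=L+\bar A_{-L}$. So $\mathbb E[\bar A_0\mid\mathcal F_{-L}]\lesssim1+LZ_{-L}$.

The sum in (c) is at most $\bar A_0\delta^*$, where $\delta^*=\sup_nn^{-1}\sum_{k=1}^n|\delta_{-k}|$. This variable is bounded and $\mathcal F_{-L}$-measurable. The maximal ergodic inequality gives $\|\delta^*\|\le2\|\delta_0\|$. Now apply (a). ∎

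### E. Proof of Lemma 5

*Step 1: exact representations.* For $t\ge1$, let
$$Y_t(u)=J_0(u)+r+u_0+\min_{1\le n\le t}\sum_{i=1}^{n-1}(r+u_i-D_i),$$
and let $n_t(u)$ be the first minimizer. Then $N_0(u)\ge t$ if and only if $D_0<Y_t(u)$. For $t\le L$, $Y_t(u)$ does not involve $D_0$. Hence
$$\mathbb E[N_0(u)\wedge L\mid\mathcal F_{-L}]=\sum_{t=1}^L\mathbb E[F(Y_t(u))\mid\mathcal F_{-L}].$$
Both $J_0(su)$ and $Y_t(su)$ are piecewise linear in $s\in[0,1]$. So $J_0(u)-J_0$ and $\sum_{t\le L}[F(Y_t(u))-F(Y_t)]$ both have the form $\sum_{k<L}u_k\int_0^1g_k(su)\,ds$. The respective weights are
$$g_k(u)=\mathbf 1\{-A_0(u)\le k<0\},\qquad g_k(u)=\sum_{t=1}^Lf(Y_t(u))\,\mathbf 1\{-A_0(u)\le k<n_t(u)\}.$$
Let $g_k^\infty$ denote the weight with $u=0$ and $L=\infty$.

*Step 2: the mean weights.* In the first case, $\mathbb Eg_k^\infty=K_{-k}$ for $k<0$. For the second case, fix $m\le0<n\le t$ and put $j=n-m$. Up to a null set, $\{A_0=-m,\ n_t=n\}$ is the intersection of three independent events:

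- $J_m=0$, which has probability $1/\mathbb E\tau$;
- $\sum_{i=m}^l(r-D_i)>0$ for $m\le l<0$, and $\sum_{i=l}^{n-1}(r-D_i)<0$ for $1\le l<n$;
- $\sum_{i=n}^l(r-D_i)>0$ for $n\le l<t$, which has probability $\mathbb P(\tau>t-n)$.

On this intersection, $Y_t=jr-\sum_{m\le i<n,\,i\ne0}D_i$. The integral of $f(Y_t)$ over the second event is therefore $f_j(jr)$ times the probability that a $j$-step bridge from 0 to 0 has all its proper partial sums positive. The bridge has exchangeable steps and no ties, so this probability is $1/j$ by the cycle lemma.

Summing over $t\ge n$ cancels the factor $1/\mathbb E\tau$. There are $(j-|k|)^+$ intervals $[m,n)$ of length $j$ that contain both $0$ and $k$. Thus $\mathbb Eg_k^\infty=H_k$.

*Step 3: replacing weights by their means.* Let $\bar M=\#\{t\ge1:\bar Y_t\ge0\}$. For $|u|\le\bar u$, both weights satisfy
$$0\le g_k(u)\lesssim W_k:=(1+\bar M)\,\mathbf 1\{-\bar A_0\le k<\bar M\}.$$
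Chernoff's bound gives $\mathbb P(\bar M\ge t\mid\mathcal F_0)\lesssim e^{\theta\bar J_0/2}\bar\rho^{\,t}$. Hence
$$\mathbb E[W_k\mid\mathcal F_0]\lesssim(1+k^+)\,\bar\rho^{\,k^+}e^{\theta\bar J_0/2}\,\mathbf 1\{\bar A_0\ge k^-\}.$$
On $\{\bar A_0=j\}$, the level $\bar J_0$ is the sum of the last $j$ increments. It follows that $\mathbb EW_k\lesssim(1+|k|)\bar\rho^{\,|k|}$.

Fix $k<L$ and put $n=L-k^+$, so that $u_k$ is $\mathcal F_{-n}$-measurable. On $\{\bar A_0\ge n\}$, we have $\bar A_0=n+\bar A_{-n}$, and $\bar J_0-\bar J_{-n}$ is the sum of the last $n$ increments. Therefore
$$\mathbb E[W_k;\,\bar A_0\ge n\mid\mathcal F_{-n}]\lesssim L\bar\rho^{\,L}e^{\theta\bar J_{-n}/2}\,\mathbf 1\{L+\bar A_{-n}\ge|k|\}\lesssim\frac{L^3Z_{-n}}{(1+|k|)^2}.$$

Now compute $g_k$ in a system emptied at time $-n$. Let $g_k^-$ and $g_k^+$ be its infimum and supremum over deterministic sequences bounded by $e_L:=\|u_0\|_\infty$. These two variables are independent of $\mathcal F_{-n}$ and are $O(W_k)$. They enclose $g_k(su)$ on $\{\bar A_0<n\}$.

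For fixed $k$, both converge almost surely to $g_k^\infty$. Indeed, $e_L\to0$, only $t\le\bar M$ contributes, the unperturbed partial sums have no ties, and $f$ is almost surely continuous at $Y_t$, whose only atom is $r$. Consequently
$$\big|\mathbb E[g_k(su)\mid\mathcal F_{-n}]-\mathbb Eg_k^\infty\big|\lesssim\max_\pm|\mathbb Eg_k^\pm-\mathbb Eg_k^\infty|+\frac{L^3Z_{-n}}{(1+|k|)^2}.$$
By dominated convergence, the first terms on the right sum to $o(1)$ over $k$. Multiply by $|u_k|$, take norms, and apply Lemma 4(a). We obtain, uniformly in $s$,
$$\mathbb E\Big[\sum_{k<L}u_k\big(g_k(su)-\mathbb Eg_k^\infty\big)\,\Big|\,\mathcal F_{-L}\Big]\approx0 .$$
This proves (9).

*Step 4: periods beyond $L$.* For every $t$,
$$\big|\mathbf 1\{N_0(u)\ge t\}-\mathbf 1\{N_0\ge t\}\big|\le\mathbf 1\{Y_t(-e_L)\le D_0<Y_t(e_L)\}.$$
The two thresholds do not involve $D_0$, and they differ by at most $2e_L(t+\bar A_0)$. Choose $\theta'\in(0,\theta)$ with $\Lambda(\theta')<\Lambda(\theta)+\alpha/2$. Integrate over $D_0$ and apply Chernoff's bound to $\{Y_t(e_L)>0\}$. The conditional mean of the right side given $\mathcal F_0$ is then at most a multiple of
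$$e_L(t+\bar A_0)\,e^{\theta'J_0(e_L)}\,e^{t(\Lambda(\theta')+\theta'e_L)} .$$
Since $2\theta'<\theta_1$, the norms of these terms sum over $t>L$ to $O(Le_Le^{L\Lambda(\theta')})=o(\varepsilon)$. Also $\sum_{k\ge L}H_k\to0$. Together with Step 3 and Lemma 3, this proves (10). The error is uniform when $u$ is replaced by $su$, $0\le s\le1$.

*Step 5: the cost.* Step 1, stationarity, and the identity $\{A_k\ge k\}=\{N_0\ge k\}$ give
$$\mathcal C(r+u)-\mathcal C(C_r)=\int_0^1\mathbb E[u_0(N_0(su)-p)]\,ds .$$
By (10), this equals $\beta\,\mathbb E[u_0X_0]+\frac12\sum_kH_k\,\mathbb E[u_0u_k]+o(\varepsilon^2)$. Now (7) yields (11). ∎

### F. Proof of Lemma 6

By (1), the remainder
$$B=\hat J_1-J_1(u)-\sum_{k=1}^{A_1(u)}\delta_{1-k}$$
is nonnegative. By stationarity,
$$\mathcal C(q)-\mathcal C(r+u)=\mathbb E[\delta_0(N_0(u)-p)]+\mathbb EB .$$
Write $q'=r+u_0$. On $\{\bar J_0=0\}$ we have $J_0(u)=0$, so
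$$B\ge(q_0-D_0)^+-(q'-D_0)^+-\delta_0\mathbf 1\{D_0<q'\}.$$
Given $\mathcal F_0$, the right side has mean $\int_{q'}^{q_0}(F(y)-F(q'))\,dy$. This is at least a positive multiple of $\delta_0^2$, because $f$ is bounded below near $r$ and $\delta_0$ is bounded. Lemma 4(b) gives
$$\mathbb EB\gtrsim\mathbb P(\bar J_0=0)\|\delta_0\|^2-\|\delta_0\|\,\|\delta_0Z_{-L}\| .$$
By Lemma 4(a), the last product is $o(\|\delta_0\|^2+\varepsilon^2)$. ∎

### G. Proof of Lemma 7

In this proof, constants are uniform in large $p$. The equation for $r$ gives $d\to0$. The function $\Lambda(s)+ds$ does not depend on $r$, and its derivative is asymptotic to $\sigma^2s$ as $s\downarrow0$. Hence
$$\theta\sim\theta_0\sim\frac{\theta_1}2\sim\frac d{\sigma^2},\qquad\lambda\sim-\Lambda(\theta_0)\sim\frac{d^2}{2\sigma^2}.$$

Tilting at $\theta_0$ writes the density of $S_j$ as $e^{j\Lambda(\theta_0)-\theta_0x}\tilde f_j(x)$, where $\tilde f_j$ is the density of a centred sum. The tilted demand densities have uniformly bounded variation and converge to $f$ in $L^1((1+x^2)dx)$. Their characteristic functions are therefore bounded by $(1+cy^2)^{-1/2}$ for one $c>0$. Fourier inversion gives $\|\tilde f_j\|_\infty\lesssim j^{-1/2}$, and $\sigma\sqrt{2\pi j}\,\tilde f_j(0)\to1$ as $j,p\to\infty$. Thus
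$$f_j(jr)\lesssim j^{-1/2}e^{-\lambda j},\qquad\mathbb P(S_j>0)\lesssim e^{-\lambda j}\min\{1,(\lambda j)^{-1/2}\}.\tag{17}$$
Let $\bar\Phi$ be the standard normal tail. If $j,p\to\infty$ with $\lambda j\to t\in[0,\infty)$, the estimate above and the central limit theorem give
$$\sigma\sqrt{2\pi j}\,f_j(jr)\to e^{-t},\qquad\mathbb P(S_j>0)\to\bar\Phi(\sqrt{2t}).\tag{18}$$
The bounds (17) justify the Riemann sum limits below.

*Parts (a) and (b).* First,
$$\lambda p=\lambda\sum_j\mathbb P(S_j>0)\to\int_0^\infty\bar\Phi(\sqrt{2t})\,dt=\tfrac14 .$$
For $\operatorname{Re}s\ge-1$, formula (3) gives
$$\mathbb Ee^{-\lambda sA_0}\to\exp\int_0^\infty\frac{e^{-st}-1}t\,\bar\Phi(\sqrt{2t})\,dt=\frac2{1+\sqrt{1+s}} .$$
The equality follows by differentiating the logarithms in $s$. At $s=-1$ we get $\mathbb E\rho^{-A_0}\to2$, and (6) gives $d\beta\to1$.

The identity $(1-z)K(z)=1-z\,\mathbb Ez^{A_0}$ and $K(1)=1+p$ give the limit of $K$. It is locally uniform on $\operatorname{Re}s\ge0$, since these functions are Laplace transforms of weakly convergent finite measures. Finally, (8) gives
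$$d\lambda H(\lambda y)\to\frac2{\sqrt\pi\,y^2}\int_0^\infty t^{-3/2}e^{-t}(1-\cos ty)\,dt=\frac{4(a-1)}{y^2}.$$

*Part (c).* For $|y|\le1$, the bound on $K$ follows from locally uniform convergence. By (18), $\mathbb P(S_j>0)\gtrsim1$ for $1\le j\le1/\lambda$. For $\lambda\le|\omega|\le\pi$, formula (3) therefore gives
$$-\log|\mathbb Ee^{i\omega A_0}|\gtrsim\sum_{j\le1/\lambda}\frac{1-\cos j\omega}j\gtrsim1 .$$
Hence $|K(e^{i\omega})|\ge(1-|\mathbb Ee^{i\omega A_0}|)/|\omega|\gtrsim1/|\omega|$.

The ratio of cosines in (8) is $O(\min\{j^2,\omega^{-2}\})$. With (17), this gives $H(\omega)\lesssim(\lambda+|\omega|)^{-3/2}$. For the reverse bound, first let $\lambda+|\omega|$ be small and keep the terms with $\frac12\le j(\lambda+|\omega|)\le1$. By (18), each is of order $j^{1/2}$. Otherwise use $H\ge f(r)\gtrsim1$. Since $d\lambda\asymp\lambda^{3/2}$, the proof is complete. ∎
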